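# Data Augmentation Beyond the Fixed-Set Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial data augmentation applies one small set of symmetries to every sample and leaves the learner unchanged. For spectral density estimation with $r$ features, of which $r_{\rm inv}$ are invariant, the best known guarantee uses order $r/r_{\rm inv}$ random transformations to match full augmentation. *Can a smaller set do the same?* For permutation groups, we show that no set fixed in advance can, but that a set selected from the sample can be polynomially smaller. For coordinate permutations in dimension $d$, degree $k\ge2$, and polynomially large samples, the required size drops from $\Theta(d^k)$ to $\widetilde\Theta(d^{k-1})$. We obtain a corresponding gain for graph symmetries, and a gain quadratic in the dimension for orthogonal symmetries. A lower bound valid for every compact group shows that these gains are optimal up to logarithmic factors.

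**Keywords:** data augmentation, invariance, symmetry, second moment method, chaining

## 1. Introduction

Data augmentation lets a generic learner benefit from a known symmetry group $G$. One chooses $S\subseteq G$, replaces each sample by its images under $S$, and runs the learner as usual. The training set grows by a factor $|S|$, so for large groups one wants the smallest $S$ that performs as well as $G$.

Tahmasebi, Weber and Jegelka (2025) posed this problem for degree-$k$ density estimation from $n$ samples on $\mathbb S^{d-1}$, and gave the bound $|S|=\mathcal O(nk\log d)$. Their full paper (Tahmasebi et al., 2026) proves that a random set adds order $r/(n|S|)$ to the risk, and that this is tight for random sets. The resulting size, $r/r_{\rm inv}$, is to our knowledge the best available guarantee.

Both results draw $S$ without looking at the data. Such a set must suppress almost all non-invariant directions, although the estimation error of a given sample points in only one of them. This leads us to ask: *How much smaller can $S$ be if it is chosen after the sample is observed?* We keep the rest of the model: one unweighted set is applied to all samples, and the estimator is unmodified.

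Our contributions are as follows:

- We show that choosing the set whose augmented estimate has the smallest norm improves the term $r/(n|S|)$ by a polynomial factor, for permutation, graph, and orthogonal symmetries.
- We prove lower bounds for all fixed sets and for all selection rules. They show that selection is necessary for this improvement, and that our exponents are optimal.

**Note.** Earlier work, including the sources of our techniques, is discussed in Appendix A.

## 2. Problem Formulation and Main Results

Let $G\subseteq O(d)$ be a compact group, with $d\ge2$. We observe i.i.d. samples $x_1,\dots,x_n$ from a $G$-invariant density $f^\star$ with respect to the uniform probability measure on $\mathbb S^{d-1}$. Let $\mathcal F_k$, $k\geq1$, be the space of polynomials of degree at most $k$ on the sphere. Write $r$ for its dimension and $r_{\rm inv}$ for the dimension of its invariant subspace. The excess risk of an estimator $\hat f\in\mathcal F_k$ is

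$$\mathcal R(\hat f)=\mathbb E\|\hat f-f^\star\|_{L^2}^2-\min_{f\in\mathcal F_k}\|f-f^\star\|_{L^2}^2 .$$

**Augmented spectral estimator.** Let $\phi(x)\in\mathbb R^r$ list an orthonormal basis of $\mathcal F_k$. Then $\|\phi(x)\|^2=r$, and $\phi(gx)=\rho(g)\phi(x)$ for an orthogonal representation $\rho$. We identify functions with their coefficient vectors. The spectral estimator is $\hat f=\frac1n\sum_i\phi(x_i)$. On the augmented data $\{sx_i:s\in S,\ i\in[n]\}$ it returns

$$\hat f_S=D_S\hat f,\qquad D_S=\frac1{|S|}\sum_{s\in S}\rho(s).$$

The Haar average $D_G$ is the orthogonal projection onto the invariant vectors. Put $A_S=D_S-D_G$. Since $D_GA_S=A_SD_G=0$, we have

$$\|\hat f_S\|^2=\|\hat f_G\|^2+\|A_S\hat f\|^2,\qquad \mathcal R(\hat f_S)=\mathcal R(\hat f_G)+\mathbb E\|A_S\hat f\|^2, \tag{1}$$

even when $S$ depends on the data.

**Minimum-norm selection.** Given a budget $m$, let $\hat S$ minimize $\|\hat f_S\|^2$ over $S\subseteq G$ with $1\le|S|\le m$. If $G$ is infinite, any measurable choice within $1/(mn)$ of the infimum is allowed. The rule uses only the outputs of the estimator. By (1), it is the best selection rule, up to that tolerance.

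**Symmetry models.** Our upper bound covers two families, indexed by a growing integer $a$. Each has an exponent $K$ and a *gain* $h$.

- **(P) Permutations.** $G=S_a$ acts on $\mathbb R^d=(\mathbb R^a)^{\otimes t}\otimes\mathbb R^p$ by relabeling indices. Here $K=tk\ge2$ and $h=a$. This includes coordinate permutations ($t=p=1$), point clouds ($t=1$), and weighted graphs ($t=2$).
- **(O) Orthogonal maps.** $G=O(a)$ acts simultaneously on $p\ge2$ vectors in $\mathbb R^a$, so $d=ap$. Here $K=k\ge4$ is even and $h=a\,|\mathbb Z_a^\times|$. By the classical bound on Euler's function, $a^2/\log\log a\lesssim h\le a^2$.

In both models $r\asymp a^K$ and $2\le r_{\rm inv}=\mathcal O(1)$. Unless stated otherwise, constants depend only on $t,p,k$.

Our main result is the following.

**Theorem 1** *In models (P) and (O), there is a constant $C$ with the following property. Let $a\ge C$ and $n\ge3$, and suppose that $n/\log n\ge rh^2$ and $C(r/h)\log^2a\le m\le r^2$. Then every bounded invariant density satisfies*

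$$0\le\mathcal R(\hat f_{\hat S})-\mathcal R(\hat f_G)\le C\,\|f^\star\|_\infty\,\frac{r}{nm}\cdot\frac{\log^2a}{h}. \tag{2}$$

*Suppose further that $0<b\le f^\star\le b'$, and let the constants also depend on $b,b'$. Then for every $\epsilon\in[1/a,1]$, a budget $m=\mathcal O\big(\epsilon^{-1}(r/h)\log^2a\big)$ gives*

$$\mathcal R(\hat f_G)\le\mathcal R(\hat f_{\hat S})\le(1+\epsilon)\,\mathcal R(\hat f_G). \tag{3}$$

The last factor in (2) is the improvement over random augmentation. The next theorem shows that it requires selection and that the resulting budget is nearly optimal.

Let $r_+$ be the largest dimension of a subrepresentation of $\rho$ with nonnegative character. For every group of coordinate permutations, $r_+=r$. Let $\mathcal E$ be one plus the logarithm of the smallest size of a $1/r$-net of $\rho(G)$ in operator norm. For finite groups, $\mathcal E\le1+\log|G|$.

**Theorem 2** *Let $G\subseteq O(d)$ be any compact group and let $f^\star\equiv1$, so that $\mathcal R(\hat f_G)=(r_{\rm inv}-1)/n$. Let $|S|\le m$ and $\kappa=(r_+/m-r_{\rm inv})_+^{1/2}$.*

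*(i) If $S$ is independent of the data, then $\mathcal R(\hat f_S)-\mathcal R(\hat f_G)\ge\kappa^2/n$.*

*(ii) If $S$ depends arbitrarily on the data, $n\ge3$, and $n/\log n\ge r^2$, then for an absolute constant $C$,*

$$\mathcal R(\hat f_S)-\mathcal R(\hat f_G)\ge\frac1n\Big(\kappa-C\sqrt{\mathcal E\log^3r}\Big)_+^2 .$$

*Both statements remain true if $S$ carries arbitrary probability weights.*

**Corollary 3** *Fix $c_2>1$ and $0<b\le1\le b'$. Let $a$ be large, $n\geq3$, and $n/\log n\ge r\max\{r,h^2\}$. Consider the least budget that gives $\mathcal R(\hat f_S)\le c_2\mathcal R(\hat f_G)$ for all invariant densities with $b\le f^\star\le b'$. Up to constants depending on $t,p,k,c_2,b,b'$, it is as follows.*

| Model | Fixed sets (exact order) | Selected sets: lower bound | Selected sets: upper bound |
|---|---|---|---|
| (P) | $a^K$ | $a^{K-1}/\log^4a$ | $a^{K-1}\log^2a$ |
| (O) | $a^K$ | $a^{K-2}/\log^4a$ | $a^{K-2}\log^2a\,\log\log a$ |

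For example, quadratic density estimation under $S_d$ needs order $d^2$ fixed permutations, while $\mathcal O(d\log^2d)$ selected ones suffice.

> In both models, selection divides the required number of transformations by the number of bits needed to specify one transformation, up to logarithmic factors. No selection rule saves more.

**Proof sketch.** A central limit theorem replaces the rescaled estimation error by a Gaussian vector $z$. We then need a set $S$ for which $A_Sz$ is small.

We reverse the order of the choices. First draw $S$, and then draw $z$ from a Gaussian that is compressed along the row space of $A_S$. If the resulting mixture is close to the standard Gaussian in transportation distance, then a typical $z$ admits a good set. A second moment computation bounds this distance through the overlap of the row spaces of two independent candidates.

To keep that overlap small, we use unions of cosets of a subgroup $H$ of order about $h$. The row spaces then have dimension about $r/h$, and their typical overlap is about $r/h^2$. The main work is to bound an exponential moment of the overlap. Each transformation has many degrees of freedom, which makes the overlap concentrate once $m\gtrsim(r/h)\log^2a$.

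For Theorem 2, positivity of the character gives $\|A_S\|_F\ge\kappa$. Chaining over the convex hull of $\rho(G)$ then bounds $\|A_Sz\|$ from below for all $S$ at once.

**Remark 4** *Theorem 2(i) shows that the bound $\mathcal O(nk\log d)$ of Tahmasebi et al. (2025) needs a condition on $n$. For $G=S_d$ and $n=o(d^k/\log d)$, no fixed set of that size works. Their argument treats $\mathbb E\|(I-D_G)\hat f\|^2$ as bounded, and for the uniform density this quantity equals $(r-r_{\rm inv})/n$. The bound in their full paper is not affected.*

**Note.** Theorem 1 bounds the size of the augmentation set, and we do not give a polynomial-time method for finding it. Efficient selection remains open. So do the optimal budgets for smaller $n$ and for groups outside (P) and (O).

## Appendix A. Related Work

The closest works are Tahmasebi et al. (2025, 2026), from which we take the estimation problem and the operator $D_S$. The view of augmentation as variance reduction by group averaging is developed by Chen et al. (2020). Random subsets have also been analyzed for optimization and for test-time averaging (Tahmasebi and Weber, 2026a,b). Klintebäck et al. (2026) compare random and designed augmentation in least squares. In these works the transformations do not depend on the sample.

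Choosing augmentations from data is common in practice (Cubuk et al., 2019), and choosing points to beat Monte Carlo error is the aim of herding (Chen et al., 2010). Our problem has the constraint that each chosen transformation acts on the whole dataset.

Several ideas in the proofs come from elsewhere. Second moment arguments give strong cancellation in random vector balancing (Turner et al., 2020). Using concentration to compensate for a large second moment goes back to Frieze (1990). Correlations between two relabeled arrays are studied by Bollobás and Scott (2015) and Wu et al. (2023). Theorem 2(i) is a Welch-type argument. Theorem 2(ii) combines Maurey's empirical method with the chaos bound of Krahmer et al. (2014), as those authors do for restricted isometries.

## Appendix B. Background

### B.1. Polynomial Representations

Multiplying by powers of $\|x\|^2$ and separating parities identifies $\mathcal F_k$ with the direct sum of the homogeneous polynomials of degrees $k$ and $k-1$. Hence $r\asymp d^k$. If $G$ permutes coordinates, it permutes monomials, so the character of $\rho$ is nonnegative.

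By polar decomposition, an equivariant injection between orthogonal representations can be replaced by an equivariant isometry. We use this to embed a subspace $U\subseteq\mathcal F_k$ in a simpler representation $\tilde\rho$ of dimension $M\asymp a^K$.

In model (P), take $U=\mathcal F_k$. Each monomial involves at most $K$ indices. The monomials therefore form $c=\mathcal O(1)$ orbits, each an equivariant image of the set of ordered $K$-tuples of distinct indices. Pulling back functions embeds $U$ in the permutation representation $\tilde\rho$ on

$$\Omega=[c]\times\{\text{ordered $K$-tuples of distinct elements of }\mathbb Z_a\}.$$

In model (O), let $U$ consist of the even polynomials. Then $U\cong\operatorname{Sym}^K(\mathbb R^a\otimes\mathbb R^p)$ embeds in $\tilde\rho(g)=g^{\otimes K}\otimes I_c$, where $c=p^K$.

In (P), $r_{\rm inv}$ is the number of monomial orbits. In (O), it is bounded because $S_a\subset O(a)$. In both models $r_{\rm inv}\ge2$: nonconstant invariants are the sum of the coordinates in (P) and the squared norm of the first vector in (O).

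### B.2. Probabilistic Tools

Constants in this subsection are absolute. We write $W_2$ for the quadratic Wasserstein distance and $z$ for a standard Gaussian vector, with law $\gamma$.

**(F1) Matrix Hoeffding** (Tropp, 2012, Theorem 1.3, applied to dilations). For independent centered $M\times M$ matrices with $\|X_i\|_{\rm op}\le1$,
$$\mathbb P\Big(\Big\|\sum_{i=1}^\ell X_i\Big\|_{\rm op}\ge\zeta\Big)\le2Me^{-\zeta^2/(8\ell)}.$$

**(F2) Transportation** (Talagrand, 1996). For $\nu\ll\gamma$, we have $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. By Jensen's inequality, this is at most $2\log\int(d\nu/d\gamma)^2d\gamma$.

**(F3) Central limit theorem** (Eldan et al., 2020, Theorem 1). For i.i.d. centered $X_i\in\mathbb R^r$ with covariance $\Sigma$ and $\|X_i\|\le\beta$,
$$W_2^2\Big(n^{-1/2}\sum_{i=1}^nX_i,\ \Sigma^{1/2}z\Big)\le\beta^2r\,\frac{32+2\log_2n}{n}.$$

**(F4) Concentration for permutations.** For uniform $u\in S_j$ and any $F$, the modified log-Sobolev inequality (Gao and Quastel, 2003; Goel, 2004) states that
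$$\operatorname{Ent}(e^F)\le\frac Cj\sum_{\tau}\mathbb E\big[(e^{F(u)}-e^{F(u\tau)})(F(u)-F(u\tau))\big],$$
where $\tau$ ranges over transpositions.

Now let $u$ be uniform on a product of symmetric groups, each of degree at least $q$. Suppose that $\sum_\tau(F(u)-F(u\tau))_+^2\le V$ for every $u$, summing over the transpositions of all factors. Tensorization, symmetry, and the inequality $(e^x-e^y)(x-y)\le e^x(x-y)^2$ for $x\ge y$ give $\operatorname{Ent}(e^{\lambda F})\le C\lambda^2(V/q)\,\mathbb Ee^{\lambda F}$ for $\lambda>0$. Herbst's argument then yields
$$\mathbb P(F\ge\mathbb EF+\zeta)\le e^{-q\zeta^2/(CV)}.$$

**(F5) Concentration for rotations** (Meckes, 2019, Theorem 5.17). Let $a\ge3$, and let $F$ be $L$-Lipschitz on $SO(a)^\ell$ for the metric $(\sum_i\|g_i-g_i'\|_F^2)^{1/2}$. Under Haar measure,
$$\mathbb P(|F-\mathbb EF|\ge\zeta)\le2e^{-a\zeta^2/(CL^2)}.$$

**(F6) Suprema of chaos** (Krahmer et al., 2014, Theorem 3.1 and (2.1), after integrating the tail). Let $\mathcal A$ be a set of matrices with $\|A\|_{\rm op}\le1$ and $\|A\|_F\le\kappa$. Let $\mathcal N(\mathcal A,u)$ be its covering number in operator norm. If $\Gamma\ge1+\int_0^1\sqrt{\log\mathcal N(\mathcal A,u)}\,du$, then
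$$\mathbb E\sup_{A\in\mathcal A}\big|\|Az\|^2-\|A\|_F^2\big|\le C(\Gamma^2+\Gamma\kappa).$$

## Appendix C. Proof of Theorem 1

### C.1. A Gaussian Selection Lemma

For a matrix $B$, let $P(B)$ be the orthogonal projection onto the span of the eigenvectors of $B^\top B$ with eigenvalue at least $1/2$. Then

$$P(B)\preceq2B^\top B. \tag{4}$$

**Lemma 5** *Let $\Pi$ be an orthogonal projection of rank $N$. Let $\mathcal B$ be a set of square matrices satisfying $B=\Pi B$, $\|B\|_{\rm op}\le\Lambda$, and $\|BB^\top-\Pi\|_F^2\le\delta$. If $B,B'$ are i.i.d. from any distribution on $\mathcal B$ and $0<\eta<1$, then*

$$\mathbb E_z\inf_{A\in\mathcal B}\|Az\|^2\le2\eta\Lambda^2N+4\delta+4\Lambda^2\log\mathbb E\,\eta^{-\|BP(B')\|_F^2}.$$

**Proof** Write $P=P(B)$ and $P'=P(B')$. Let $\nu_B$ be the centered Gaussian with covariance $\Sigma_B=I-(1-\eta)P$, and let $\nu=\mathbb E\nu_B$. The function $\Phi(y)=\inf_{A\in\mathcal B}\|Ay\|$ is $\Lambda$-Lipschitz.

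Each squared singular value $x\in(0,1/2)$ of $B$ satisfies $x\le2(1-x)^2$, so $\|B(I-P)\|_F^2\le2\delta$. Therefore

$$\int\Phi^2d\nu\le\mathbb E\big[\eta\|BP\|_F^2+\|B(I-P)\|_F^2\big]\le\eta\Lambda^2N+2\delta. \tag{5}$$

A Gaussian integral gives

$$\int\frac{d\nu_B}{d\gamma}\frac{d\nu_{B'}}{d\gamma}\,d\gamma=\det(\Sigma_B+\Sigma_{B'}-\Sigma_B\Sigma_{B'})^{-1/2}=\det\big(I-(1-\eta)^2PP'\big)^{-1/2}.$$

The eigenvalues of $PP'$ lie in $[0,1]$. On this interval, convexity gives $-\log(1-(1-\eta)^2x)\le x\log(1/\eta)$. The integral is thus at most $\eta^{-\operatorname{tr}(PP')/2}$. By (4), $\operatorname{tr}(PP')\le2\|BP'\|_F^2$. Averaging and applying (F2), we get

$$W_2^2(\nu,\gamma)\le2\log\mathbb E\,\eta^{-\|BP'\|_F^2}.$$

An optimal coupling gives $\int\Phi^2d\gamma\le2\int\Phi^2d\nu+2\Lambda^2W_2^2(\nu,\gamma)$. Combining this with (5) proves the lemma. ■

### C.2. The Candidate Sets

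In (P), let $H$ be the group of translations of $\mathbb Z_a$, and put $G_0=S_a$. In (O), let $H_0$ consist of the $h$ permutation matrices of the maps $x\mapsto ux+w$ on $\mathbb Z_a$, with $u\in\mathbb Z_a^\times$. Put $H=\pm H_0$ and $G_0=SO(a)$. In both models, $h\le|H|\le2h$.

A tilde denotes averages taken in $\tilde\rho$. For $T=(g_1,\dots,g_\ell)\in G_0^\ell$, define

$$\Pi=\tilde D_H-\tilde D_G,\qquad B_T=\frac1{\sqrt\ell}\sum_{i=1}^\ell\Pi\,\tilde\rho(g_i),\qquad\Delta=\frac{a^K}{h^2}\ge1 .$$

If the cosets $Hg_i$ are distinct, then their union $HT$ has $|H|\ell$ elements and

$$\tilde A_{HT}=B_T/\sqrt\ell. \tag{6}$$

**Lemma 6** *Let $a$ be large and $\Delta\log^2a\le\ell\le r^2$. Then $\operatorname{rank}\Pi\le Ch\Delta$, and there is a distribution $\pi$ on a set $\mathcal T\subseteq G_0^\ell$ with the following properties.*

*(a) For every $T\in\mathcal T$, the cosets $Hg_i$ are distinct, $\|B_T\|_{\rm op}^2\le C\log a$, and $\|B_TB_T^\top-\Pi\|_F^2\le C\Delta$.*

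*(b) Put $v=(\Delta\log a)/\ell+a^{-1/2}$. For every $T'\in\mathcal T$ and $\zeta\ge0$,*
$$\pi\big\{T:\|B_TP(B_{T'})\|_F\ge C\sqrt\Delta+\zeta\big\}\le Ce^{-\zeta^2/(Cv)}.$$

We first give the part of the proof common to both models.

We have $\tilde D_{G_0}=\tilde D_G$. This needs checking only in (O). There, an $SO(a)$-invariant tensor orthogonal to the $O(a)$-invariants is odd under every coordinate reflection. Each of its nonzero entries would involve all $a>K$ indices, so it vanishes.

Consequently, $\Pi\tilde\rho(g)$ is centered for Haar-distributed $g\in G_0$. If the $g_i$ are i.i.d. Haar, (F1) gives $\|B_T\|_{\rm op}^2\le C\log a$ with probability at least $0.99$. The cosets are also distinct with probability at least $0.99$, since the collision probability is at most $\ell^2a/a!$ in (P) and is zero in (O).

In each model we will show that, for Haar-distributed $y\in G_0$,

$$\mathbb E\|\tilde D_H\tilde\rho(y)\tilde D_H\|_F^2\le C\Delta. \tag{7}$$

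To see how this is used, suppose the pairs $(g_i,g_i')$ are independent across $i$ and have Haar marginals. Set $Y_{ij}=\Pi\tilde\rho(g_ig_j'^{-1})\Pi$. The matrices $Y_{ij}$ with $i<j$ are pairwise orthogonal in $L^2$: for two different pairs, integrate out an index that belongs to only one of them. The same holds for $i>j$. Since $\Pi=\Pi\tilde D_H$, (7) gives

$$\mathbb E\Big\|B_TB_{T'}^\top-\frac1\ell\sum_iY_{ii}\Big\|_F^2\le C\Delta. \tag{8}$$

When $T'=T$, each $Y_{ii}$ equals $\Pi$. By Markov's inequality, an i.i.d. Haar tuple therefore satisfies (a) with probability at least $0.9$.

### C.3. Proof of Lemma 6 for Permutations

The group $H$ acts freely on $\Omega$, so $\operatorname{rank}\Pi\le M/a\le Ch\Delta$. Put $q=\lceil a^{1/(2K)}\rceil$. Partition $\mathbb Z_a$ into blocks with sizes in $[q,2q]$, and let $Q$ be the product of their symmetric groups.

**Step 1: the mean overlap.** We prove (7) for uniform $y$, and also for $y=\sigma w\sigma^{-1}$ with independent uniform $\sigma\in S_a$ and $w\in Q$. Both laws are invariant under conjugation. Expanding the trace gives

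$$\|\tilde D_H\tilde\rho(y)\tilde D_H\|_F^2=a^{-2}\,\#\{(\omega,\alpha,\beta)\in\Omega\times\mathbb Z_a^2:\ y(\omega+\alpha)=y(\omega)+\beta\},$$

where translations act entrywise. Each pair $(\omega,\alpha)$ admits at most one $\beta$. There are at most $K^2M$ pairs for which $\omega$ and $\omega+\alpha$ share an entry.

For any other pair, let $J$ be the set of their $2K$ entries. Conditionally on $\sigma$, prescribed images of these points have probability at most $(q-2K)^{-2K}$. The same bound holds for uniform $y$. Hence $\mathbb P(yJ=J)\le C/a$.

If $yJ\ne J$, let $j$ be the first element of $J$ with $y(j)\notin J$. Condition on $j$ and on the values of $y$ on $J\setminus\{j\}$. By conjugation invariance, $y(j)$ is uniform on at least $a-4K$ points. Since $K\ge2$, the equation $y(\omega+\alpha)=y(\omega)+\beta$ determines $\beta$, and then $y(j)$, from the conditioned values. Its conditional probability is therefore at most $1/(a-4K)$.

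The expected count is at most $K^2M+aM\cdot C/a$. Since $M/a^2\asymp\Delta$, this proves (7) for both laws.

**Step 2: the distribution.** Take independent uniform $\sigma_i\in S_a$ and $u_i,u_i'\in Q$, and write $T(u)=(\sigma_iu_i)_{i\le\ell}$. Averaged over $\sigma$, this is an i.i.d. Haar tuple. For the pair $T(u),T(u')$, the diagonal terms in (8) are $\Pi\tilde\rho(\sigma_iu_iu_i'^{-1}\sigma_i^{-1})\Pi$. Step 1, Jensen's inequality, and (8) give

$$\mathbb E\|B_{T(u')}B_{T(u)}^\top\|_F^2\le C\Delta. \tag{9}$$

Define
$$L=\max_{O,\omega}\#\{i:\sigma_iQ\omega\cap O\ne\emptyset\},$$
where $O$ ranges over $H$-orbits and $\omega$ over $\Omega$. For fixed $(O,\omega)$, the counted events are independent. Each has probability at most $C(2q)^Ka/a^K\le Ca^{3/2-K}$. Chernoff's bound and a union bound over at most $M^2$ pairs show that, with probability at least $0.99$,

$$L\le C(\log a+\ell a^{3/2-K}),\qquad\text{that is,}\qquad L\Delta/\ell\le Cv. \tag{10}$$

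By (9), Markov's inequality, and Fubini's theorem, we can fix $\sigma$ satisfying (10) for which at least half of all $u\in Q^\ell$ have the following two properties:

- $T(u)$ satisfies (a);
- $\mathbb E_{u'}\|B_{T(u')}B_{T(u)}^\top\|_F^2\le C\Delta$.

Let $\mathcal T$ consist of these tuples $T(u)$, and let $\pi$ be uniform on $\mathcal T$.

**Step 3: concentration.** Fix $T'\in\mathcal T$ and write $P'=P(B_{T'})$. Define $F(u)=\|B_{T(u)}P'\|_F$ on all of $Q^\ell$. By (4) and the choice of $\mathcal T$, we have $\mathbb EF\le C\sqrt\Delta$.

Fix $u$ and write $g_i=\sigma_iu_i$. Choose a matrix $\Theta=\Theta P'$ with $\|\Theta\|_F\le1$ and $\langle\Theta,B_{T(u)}\rangle=F(u)$. Set
$$\theta(O,\omega)=a^{-1/2}\langle\mathbf 1_O,\Theta e_\omega\rangle .$$
By Bessel's inequality, $\sum_{O,\omega}\theta(O,\omega)^2\le1$.

For a transposition $\tau\in Q$, let $u^{i,\tau}$ be obtained by replacing $u_i$ with $u_i\tau$. Then
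$$B_{T(u)}-B_{T(u^{i,\tau})}=\ell^{-1/2}\tilde D_H\big(\tilde\rho(g_i)-\tilde\rho(g_i\tau)\big).$$
Since $F(u^{i,\tau})\ge\langle\Theta,B_{T(u^{i,\tau})}\rangle$, it follows that

$$F(u)-F(u^{i,\tau})\le\frac1{\sqrt{a\ell}}\sum_{\omega:\,\tau\omega\ne\omega}\big[\theta(Hg_i\omega,\omega)-\theta(Hg_i\tau\omega,\omega)\big].$$

A transposition moves at most $2KM/a$ elements of $\Omega$. By Cauchy–Schwarz,

$$\big(F(u)-F(u^{i,\tau})\big)_+^2\le\frac{4KM}{a^2\ell}\sum_{\omega:\,\tau\omega\ne\omega}\big[\theta(Hg_i\omega,\omega)^2+\theta(Hg_i\tau\omega,\omega)^2\big].$$

Now sum over $i$ and $\tau$. Both $g_i\omega$ and $g_i\tau\omega$ lie in $\sigma_iQ\omega$, so a given term $\theta(O,\omega)^2$ occurs for at most $L$ indices $i$. For each such $i$ it occurs at most $4Kq$ times, because at most $2Kq$ transpositions in $Q$ move $\omega$. By (10),

$$\sum_{i,\tau}\big(F(u)-F(u^{i,\tau})\big)_+^2\le CqL\Delta/\ell\le Cqv .$$

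Now (F4) gives the tail bound in (b) for uniform $u$. Conditioning on $\mathcal T$ costs a factor of at most two. ■

### C.4. Proof of Lemma 6 for Orthogonal Maps

Since $K$ is even, $\tilde D_H=\tilde D_{H_0}$.

**Step 1: the mean overlap.** Put $e=\gcd(u-1,a)$. The map $x\mapsto ux+w$ has $e$ fixed points for $a/e$ values of $w$, and none for the other values. At most $a/e$ values of $u$ give the same $e$. Thus $\sum_{s\in H_0}(\operatorname{tr}s)^j\le a^2\sum_{e\mid a}e^{j-2}$. As $K\ge4$, we obtain

$$\sum_{s\in H_0}(\operatorname{tr}s)^K\le2a^K,\qquad\sum_{s\in H_0}(\operatorname{tr}s)^{K-1}\le a^{K-1}(1+\log a). \tag{11}$$

In particular, $\operatorname{rank}\Pi\le\operatorname{tr}\tilde D_H\le2ca^K/h=2ch\Delta$.

For $s,s'\in H_0$, the function $y\mapsto\operatorname{tr}(sys'y^\top)$ is $2\sqrt a$-Lipschitz on $SO(a)$ and has mean $\operatorname{tr}s\operatorname{tr}s'/a$. By (F5), its $K$th central moment is bounded. Therefore

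$$\mathbb E\|\tilde D_H\tilde\rho(y)\tilde D_H\|_F^2=\frac c{h^2}\sum_{s,s'}\mathbb E\big[\operatorname{tr}(sys'y^\top)\big]^K\le\frac C{h^2}\sum_{s,s'}\Big[\Big(\frac{\operatorname{tr}s\operatorname{tr}s'}a\Big)^K+1\Big]\le C\Delta .$$

This is (7). For independent Haar tuples $T,T'$, it also bounds the diagonal terms in (8). Hence $\mathbb E\|B_{T'}B_T^\top\|_F^2\le C\Delta$.

**Step 2: the distribution.** Let $\mathcal T$ consist of the tuples $T$ that satisfy (a), satisfy $\mathbb E_{T'}\|B_{T'}B_T^\top\|_F^2\le C\Delta$, and obey

$$|\operatorname{tr}(g_i^\top sg_j)|\le C\sqrt{\log a}\qquad(i\ne j,\ s\in H_0). \tag{12}$$

Each trace in (12) is a centered $\sqrt a$-Lipschitz function of $g_j$, and there are polynomially many of them. By (F5), a union bound, and Markov's inequality, $\mathcal T$ has Haar measure at least $3/4$. Let $\pi$ be Haar measure conditioned on $\mathcal T$.

**Step 3: concentration.** Take $T=(g_i)$ and $\bar T=(\bar g_i)$ in $\mathcal T$. For $\alpha=(s,i)\in H_0\times[\ell]$, put $X_\alpha=sg_i$, $\bar X_\alpha=s\bar g_i$, and $E_\alpha=X_\alpha-\bar X_\alpha$. Telescoping gives

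$$B_T-B_{\bar T}=\frac1{h\sqrt\ell}\sum_{j=0}^{K-1}Z_j\otimes I_c,\qquad Z_j=\sum_\alpha X_\alpha^{\otimes j}\otimes E_\alpha\otimes\bar X_\alpha^{\otimes(K-1-j)}.$$

We have $\|Z_j\|_F^2=\sum_{\alpha,\beta}w_{\alpha\beta}\langle E_\alpha,E_\beta\rangle$, with the symmetric weights
$$w_{\alpha\beta}=\langle X_\alpha,X_\beta\rangle^j\langle\bar X_\alpha,\bar X_\beta\rangle^{K-1-j}.$$
If $\alpha=(s,i)$ and $\beta=(s',i)$, then $w_{\alpha\beta}=[\operatorname{tr}(s^\top s')]^{K-1}$. The other weights are bounded using (12). With (11), this gives

$$\max_\alpha\sum_\beta|w_{\alpha\beta}|\le Ca^{K-1}\log a+Ch\ell(\log a)^{K/2}.$$

Now use $2|\langle E_\alpha,E_\beta\rangle|\le\|E_\alpha\|_F^2+\|E_\beta\|_F^2$ and $\sum_\alpha\|E_\alpha\|_F^2=h\sum_i\|g_i-\bar g_i\|_F^2$. We find

$$\|B_T-B_{\bar T}\|_F^2\le C\Big(\frac{a^{K-1}\log a}{h\ell}+(\log a)^{K/2}\Big)\sum_i\|g_i-\bar g_i\|_F^2\le Cav\sum_i\|g_i-\bar g_i\|_F^2,$$

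where the last step uses $h\le a^2$.

Fix $T'\in\mathcal T$. The function $F(T)=\|B_TP(B_{T'})\|_F$ is thus $\sqrt{Cav}$-Lipschitz on $\mathcal T$. Extend $F|_{\mathcal T}$ to a function $\bar F$ on $SO(a)^\ell$ with the same Lipschitz constant.

By (4), $\mathbb EF^2\le C\Delta$ under Haar measure. Markov's inequality then shows that $\bar F=F\le C\sqrt\Delta$ on a set of measure at least $1/2$. By (F5), $\mathbb E\bar F\le C\sqrt\Delta+C\sqrt v$, which is $\mathcal O(\sqrt\Delta)$ because $v\le1\le\Delta$. Applying (F5) again and conditioning on $\mathcal T$ proves (b). ■

### C.5. Completing the Proof

**Gaussian errors.** Set $\ell=\lfloor m/|H|\rfloor\ge m/(4h)$. If the constant in Theorem 1 is large enough, Lemma 6 applies and $v\log a$ is smaller than any prescribed positive constant.

Let $T,T'$ be independent with law $\pi$. Put $F=\|B_TP(B_{T'})\|_F$ and $Y=(F-C\sqrt\Delta)_+$. Since $\log h\le2\log a$, integrating the tail in Lemma 6(b) gives $\mathbb E\,h^{2Y^2}\le C$. As $F^2\le2C^2\Delta+2Y^2$, we get
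$$\log\mathbb E\,h^{F^2}\le C\Delta\log a.$$
Lemma 5 with $\eta=1/h$, $\Lambda^2=C\log a$, and $\delta=C\Delta$ now yields

$$\mathbb E\inf_{T\in\mathcal T}\|B_Tz\|^2\le C\Delta\log^2a. \tag{13}$$

**Returning to polynomials.** Define $\Psi(y)=\inf_{T\in\mathcal T}\|A_{HT}y\|$ on $\mathbb R^r$. In (O), $A_{HT}$ vanishes on odd polynomials because $-I\in H$. So in both models only the component in $U$ matters.

Let $\iota:U\to\mathbb R^M$ be the equivariant isometry from Appendix B.1. Its adjoint maps a standard Gaussian to a standard Gaussian, and $A_{HT}\iota^\top=\iota^\top\tilde A_{HT}$. By (6), (13), and Lemma 6(a),

$$\mathbb E\Psi(z)^2\le\frac{C\Delta\log^2a}\ell,\qquad\operatorname{Lip}(\Psi)^2\le\frac{C\log a}\ell. \tag{14}$$

**Finite samples.** Let $\xi=\sqrt n\,(I-D_G)\hat f$. This is a normalized sum of the i.i.d. vectors $(I-D_G)\phi(x_i)$, which have norm at most $\sqrt r$. Since $f^\star$ is invariant, they are centered and their covariance $\Sigma$ commutes with $\rho(G)$. By orthonormality, $\Sigma\preceq\|f^\star\|_\infty I$.

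It follows that $\Sigma^{1/2}$ commutes with every $A_S$, so $\Psi(\Sigma^{1/2}z)^2\le\|f^\star\|_\infty\Psi(z)^2$. Moreover, (F3) gives
$$W_2^2(\xi,\Sigma^{1/2}z)\le Cr^2\frac{\log n}n\le\frac{Cr}{h^2}\le C\Delta .$$
Using an optimal coupling, (14), and $\|f^\star\|_\infty\ge1$, we conclude that

$$\mathbb E\Psi(\xi)^2\le C\|f^\star\|_\infty\frac{\Delta\log^2a}{\ell}\le C\|f^\star\|_\infty\frac{r\log^2a}{hm}.$$

Every $HT$ is a subset of $G$ with at most $m$ elements. By (1) and the definition of $\hat S$, we have $n\|A_{\hat S}\hat f\|^2\le\Psi(\xi)^2+1/m$. Taking expectations proves (2).

Finally, suppose $f^\star\ge b$. Any function $\psi$ with mean zero and unit norm under the uniform measure satisfies $\operatorname{Var}_{f^\star}\psi=\min_\lambda\int(\psi-\lambda)^2f^\star\ge b$. Summing over an orthonormal basis of the mean-zero invariants gives $\mathcal R(\hat f_G)\ge b(r_{\rm inv}-1)/n\ge b/n$. Thus (3) follows from (2) with $m=\lceil C\epsilon^{-1}(r/h)\log^2a\rceil$, which is at most $r^2$ for large $a$. ■

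## Appendix D. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2** Let $w$ be probability weights on $S$, and let $\chi\ge0$ be the character of a subrepresentation of dimension $r_+$. Restricting $D_S=\sum_sw_s\rho(s)$ to this subrepresentation gives

$$\|D_S\|_F^2\ge\sum_{s,s'}w_sw_{s'}\chi(s^{-1}s')\ge r_+\sum_sw_s^2\ge\frac{r_+}m .$$

Hence $\|A_S\|_F^2=\|D_S\|_F^2-r_{\rm inv}\ge\kappa^2$.

For $f^\star\equiv1$, the vector $\xi=\sqrt n(I-D_G)\hat f$ is centered with covariance $I-D_G$. If $S$ is independent of the data, then $\mathbb E\|A_S\xi\|^2=\mathbb E\|A_S\|_F^2\ge\kappa^2$. By (1), this proves (i).

For (ii), assume $\kappa>0$ and define

$$\mathcal K=\operatorname{conv}\big(\{0\}\cup\{\rho(g)-D_G:g\in G\}\big),\qquad\mathcal A=\{A\in\mathcal K:\|A\|_F=\kappa\}.$$

All these matrices have operator norm at most one, so $\Phi(y)=\inf_{A\in\mathcal A}\|Ay\|$ is $1$-Lipschitz. Every $A_S$ can be scaled down to an element of $\mathcal A$. Therefore $\|A_S\xi\|\ge\Phi(\xi)$ for every selection rule.

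We next cover $\mathcal K$. Each of its elements is within $1/r$ of a convex combination of at most $e^{\mathcal E}$ fixed matrices, namely zero and the net shifted by $-D_G$. For $u\le1$, sample $j=\lceil Cu^{-2}\log r\rceil$ matrices from this combination. By (F1), their average is within $u$ of the combination with positive probability. Consequently,

$$\log\mathcal N(\mathcal K,2u)\le C\,\mathcal E\,u^{-2}\log r\qquad(1/r\le u\le1).$$

At smaller scales we use the volume bound $\log\mathcal N(\mathcal K,u)\le r^2\log(3/u)$. Passing from $\mathcal K$ to its subset $\mathcal A$ at most doubles the covering radius. Integrating the two bounds shows that (F6) applies to $\mathcal A$ with $\Gamma=C\sqrt{\mathcal E\log^3r}$. We obtain

$$\mathbb E\Phi(z)^2\ge\kappa^2-C(\Gamma^2+\Gamma\kappa),\qquad\text{and hence}\qquad\big(\mathbb E\Phi(z)^2\big)^{1/2}\ge\kappa-C'\Gamma.$$

Finally, $\Phi((I-D_G)z)=\Phi(z)$, and (F3) gives $W_2(\xi,(I-D_G)z)\le C$. Thus $(\mathbb E\Phi(\xi)^2)^{1/2}\ge\kappa-C''\Gamma$, and (ii) follows from (1). ■

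**Proof of Corollary 3** In (P), we have $r_+=r$ and $\mathcal E\le Ca\log a$.

In (O), consider the polynomials that involve only the first two vectors and are homogeneous of degree $k/2$ in each. They form a copy of $\operatorname{Sym}^{k/2}(\mathbb R^a)^{\otimes2}$, whose character is a square. So $r_+\asymp a^K$. Since $\rho$ embeds in a sum of tensor powers of order at most $k$, we have $\|\rho(g)-\rho(g')\|_{\rm op}\le k\|g-g'\|_{\rm op}$. A volume bound on $O(a)$ then gives $\mathcal E\le Ca^2\log a$.

By Theorem 2, the inequality $\mathcal R(\hat f_S)\le c_2\mathcal R(\hat f_G)$ at $f^\star\equiv1$ forces

$$m\ge\frac{r_+}{c_2r_{\rm inv}}\quad\text{for fixed sets},\qquad m\gtrsim\frac{r_+}{c_2r_{\rm inv}+\mathcal E\log^3r}\quad\text{for selected sets}.$$

These are the lower bounds in the table. The upper bounds for selected sets follow from Theorem 1.

For fixed sets, we use random sampling as in Tahmasebi et al. (2026). A list of $m=\mathcal O(r)$ i.i.d. Haar elements has $\mathbb E\|A_S\|_F^2=(r-r_{\rm inv})/m$, and its entries are distinct with probability tending to one. Some set of size $m$ therefore has $\|A_S\|_F^2\le2r/m$. It adds at most $2b'r/(nm)$ to the risk for every admissible density. Since $\mathcal R(\hat f_G)\ge b/n$, a budget $m=\mathcal O(r)$ suffices. ■
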